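# Optimal Continual Learning Can Forget Two Numbers, and the Facet Graph Decides How Many More

Claude

*Autonomous unpublished manuscript*

## Abstract

A Continual Learning (CL) algorithm that avoids catastrophic forgetting must keep enough of the past to cope with any future task. It need not keep all of it. For linear models, we determine exactly how much can be discarded. Suppose the parameters consistent with the past form a simple polytope with $m$ facets in $\mathbb R^d$, so that perfect memory takes $md$ numbers. At accuracy $\delta\to0$, the best CL algorithm stores $(md-\varphi+o(1))\log(1/\delta)$ bits, where $\varphi$ is an explicit half-integer determined by which facets touch. If memory consists of continuously computed real numbers, the saving is a different invariant, the dissociation number of the same graph. A quadrilateral needs six real numbers, but only five and a half numbers' worth of bits. For $d\ge4$, the worst-case saving is exactly two numbers, however many tasks have been seen.

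## 1 Introduction

In Continual Learning (CL), tasks arrive in sequence and one model has to remain adequate for all of them. Knoblauch et al. (2020) expressed this through sets. Task $t$ marks out a set $\mathrm{Sat}_t$ of acceptable parameters, and an *optimal* algorithm always returns a point of $\mathrm{Sat}_{1:t}=\bigcap_{i\le t}\mathrm{Sat}_i$. They argued that such an algorithm has *perfect memory*, meaning in essence that it can reconstruct $\mathrm{Sat}_{1:t}$. Their running example is a linear model with bounded prediction error, for which these sets are polytopes.

Knoblauch & Diethe (2026) have since corrected this claim. They require a valid output only when one exists, and show that intervals can then be learnt with no memory beyond the current parameter. At the other extreme, if tasks can carve out every subset of a finite parameter space, nearly perfect memory is necessary. Linear models lie in between. For these, they note that memory must be measured in bits or restricted by a condition such as continuity, and they leave the bit model open for $d\ge2$.

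Other work gives orders of growth for related problems. Chen et al. (2022) construct hypothesis classes that need memory linear in the number of tasks. Xu (2027) bounds the memory needed to protect quadratic losses. One-pass linear programming needs memory linear in the number of constraints (Guha & McGregor, 2008; Assadi et al., 2019), and Braverman et al. (2019) study the communication needed to decide feasibility. None of these bounds measures the difference between remembering a polytope and being able to find a point in it later. That difference is our subject:

> *How much of $\mathrm{Sat}_{1:t}$ can an optimal CL algorithm afford to forget?*

The answer depends only on the *facet graph* $G$ of the polytope.

1. We show that histories can share a memory state precisely when their polytopes have pairwise convex unions, and that this is stable under approximation (Lemma 1).
2. We find the exact leading constant of the memory in bits. The saving is the largest weight of an induced subgraph of $G$ whose components are paths on one, two or three vertices, weighted $1$, $2$ and $5/2$ (Theorem 1).
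3. We find the exact memory in real numbers. Here the paths on three vertices are unavailable (Theorem 2).
4. We show that the worst-case saving is two numbers (Theorem 3), and that the saving on a given instance is NP-hard to approximate (Corollary 2).

Sections 2 and 3 set up the problem, and Section 4 turns it into convex geometry. Section 5 states the results with proof sketches, and Section 6 discusses replay. Full proofs are in the Appendix.

## 2 Preliminaries

The parameter space $\Theta\subset\mathbb R^d$ is a closed Euclidean ball, with $d\ge2$. Logarithms are to base two.

**Definition 1 (Tasks).** A task is a finite list of closed half-spaces. The set $\mathrm{Sat}_t$ consists of the points of $\Theta$ that lie in every half-space of task $t$.

**Definition 2 (Optimality).** A CL algorithm deterministically computes a state $(\theta_t,I_t)$ from the previous state and task $t$. Here $\theta_t\in\Theta$, and $I_t$ is arbitrary further information. The algorithm is *$\delta$-optimal* if, whenever $\mathrm{Sat}_{1:t}\neq\emptyset$, the point $\theta_t$ is within distance $\delta$ of every half-space seen so far.

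**Remark 1.** For $\delta=0$ this is the feasibility condition in the *weak optimality* of Knoblauch & Diethe (2026). We place no restriction on running time.

**Remark 2.** In Example 1 of Knoblauch et al. (2020), an observation $(x,y)$ imposes $|y-\theta\cdot x|\le\varepsilon$. Fix $\varepsilon>0$. Inside $\Theta$, every half-space whose boundary meets $\Theta$ agrees with such a constraint with $|x|=2\varepsilon/\operatorname{diam}\Theta$. Allowing distance $\delta$ then amounts to raising $\varepsilon$ by a constant multiple of $\delta$.

## 3 Memory & the Facet Graph

A single history can be built into an algorithm at no cost, so we measure memory on a small neighbourhood of a history. Recall that a $d$-dimensional polytope is *simple* if each vertex lies in exactly $d$ facets, as happens for generic constraints.

**Definition 3 (Histories).** Fix a simple polytope $P^*$ with $m$ facets in the interior of $\Theta$. Place the origin in its interior and write $P^*=\{\theta:p_i^*\cdot\theta\le1\text{ for all }i\}$. For $z=(p_1,\dots,p_m)$, put
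$$g_i(\theta)=p_i\cdot\theta-1,\qquad P(z)=\{\theta:g_i(\theta)\le0\text{ for all }i\}.$$
We identify $z$ with the history whose $i$-th task is $\{g_i\le0\}$. Let $U$ be the set of $z$ with $|p_i-p_i^*|\le\eta$ for all $i$, where $\eta>0$ is any sufficiently small constant.

**Definition 4 (Memory).** $M(\delta)$ is the logarithm of the smallest number of distinct states $(\theta_m,I_m)$ that a $\delta$-optimal algorithm can use on $U$. Further, $M_{\mathbb R}$ is the smallest $k$ for which some $0$-optimal algorithm has a state $(\theta_m,I_m)$ that is a function of $\sigma(z)$, for a continuous map $\sigma:U\to\mathbb R^k$.

**Remark 3.** Measuring information by the dimension of a continuous message goes back at least to Mount & Reiter (1974). The map $z\mapsto P(z)$ is bi-Lipschitz on $U$ for the Hausdorff distance. Perfect memory therefore costs $md$ real numbers, or $md\log(1/\delta)+O(1)$ bits at accuracy $\delta$.

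**Definition 5 (Forgetting number).** The facet graph $G$ has vertices $1,\dots,m$, with an edge $ij$ if facets $i$ and $j$ of $P^*$ meet. Consider the induced subgraphs of $G$ in which every component is a single vertex, a single edge, or a path on three vertices. Give these components weights $1$, $2$ and $5/2$. The *forgetting number* $\varphi(G)$ is the largest total weight.

Allowing only single vertices gives the independence number $\alpha(G)$. Allowing single vertices and edges gives the dissociation number $\operatorname{diss}(G)$ of Yannakakis (1981). Thus
$$\alpha(G)\le\operatorname{diss}(G)\le\varphi(G)\le\min\{m,2\alpha(G)\}.$$

Below, $C$ denotes a constant that depends only on $P^*$ and may change between occurrences. Error terms in the theorems may depend on everything except $\delta$.

## 4 A Convenient Reformulation

**Definition 6 (Compatibility).** For $\tau\in[0,1]$, compact convex sets $A,B$ are *$\tau$-compatible* if
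$$\operatorname{conv}(A\cup B)\subseteq(1+\tau)(A\cup B).$$
When $\tau>0$, we require both sets to contain the origin. Histories are $\tau$-compatible if their polytopes are.

**Lemma 1.**

(a) If a $\delta$-optimal algorithm has the same state after $z,z'\in U$, then $z$ and $z'$ are $C\delta$-compatible.

(b) Let $\mathcal K$ be a family of pairwise $\tau$-compatible sets, and let $F$ be a nonempty closed convex set. Then some point of $F$ lies in $(1+\tau)^dA$ for every $A\in\mathcal K$ that meets $F$.

*Proof.* (a) Take $x\in P(z)$ and $x'\in P(z')$. Let the next task be the segment $[x,x']$, written as a degenerate box with $2d$ half-spaces. Both histories remain feasible and produce the same output. This output is within $\sqrt d\,\delta$ of a point $w$ of the segment, so $w\in(1+C\delta)(P(z)\cap P(z'))$. Hence $[x,w]\subseteq(1+C\delta)P(z)$ and $[w,x']\subseteq(1+C\delta)P(z')$.

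(b) Take $A_0,\dots,A_d\in\mathcal K$ and points $x_r\in A_r\cap F$. Adding one point at a time shows that, for every nonempty index set $J$,
$$\operatorname{conv}\{x_r:r\in J\}\subseteq(1+\tau)^{|J|-1}\bigcup_{r\in J}A_r .$$
By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $(1+\tau)^dA_r$ have a common point in $\operatorname{conv}\{x_0,\dots,x_d\}\subseteq F$. Now apply Helly's theorem to the compact convex sets $F\cap(1+\tau)^dA$, where $A$ ranges over the members that meet $F$. ∎

Part (a) applies the state-separation argument of Knoblauch & Diethe (2026, Theorem 4.3) to segments. For $\tau=0$, part (b) follows from an intersection theorem of Klee (1951) and Berge (1959).

Part (b) turns codes into algorithms. Suppose histories in $U$ with the same code $\sigma(z)$ are $\tau$-compatible. Consider the algorithm that stores every task, except that at time $m$ it replaces a history $z\in U$ by the state $(0,\sigma(z))$. From then on it answers using (b), with $F$ the feasible set of the later tasks. This algorithm is $C\tau$-optimal.

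## 5 Main Results

By Lemma 1, the question is how large a pairwise compatible family can be. We answer it first for bits, then for real numbers, and finally in the worst case.

### 5.1 Memory in Bits

**Theorem 1.** For every simple polytope $P^*$, as $\delta\to0$,
$$M(\delta)=\big(md-\varphi(G)\big)\log\frac1\delta+O\Big(\log\log\frac1\delta\Big).$$
In the upper bound, the error term is $O(1)$.

*Proof sketch.* Each kind of component is a way of forgetting. A single facet can forget its offset. Two adjacent facets can remember the flat in which they meet and forget both angles around it. A third facet, adjacent to just one of these two, can also tilt about its intersection with that neighbour. That intersection is itself uncertain, but an error of $\sqrt\delta$ in its position and a tilt of $\sqrt\delta$ together cause an error of only $\delta$. This saves another half of a number.

For the converse, we show that in a compatible family each facet moves along a chain and pivots about at most one neighbour. This forces the facets that vary independently to form components with at most one cycle. An entropy inequality along their edges bounds the size of the family, and a rounding argument evaluates the bound as $\varphi(G)$. ∎

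**Example 1.** For a polygon, $G$ is a cycle. Each chosen path must be followed by an unused vertex, which gives $\varphi(G)=\frac12\lfloor4m/3\rfloor$. The leading constants for a triangle, a quadrilateral and a pentagon are therefore $4$, $11/2$ and $7$. Perfect memory would give $6$, $8$ and $10$.

### 5.2 Memory in Real Numbers

One might expect bits and real numbers to give the same count. They do not.

**Theorem 2.** For every simple polytope $P^*$, we have $M_{\mathbb R}=md-\operatorname{diss}(G)$.

*Proof sketch.* The first two ways of forgetting are exact and continuous. Conversely, if two adjacent facets move in opposite directions within an exactly compatible family, their intersection cannot move. A moving facet can keep only one such intersection fixed. Hence the fibres of $\sigma$ have topological dimension at most $\operatorname{diss}(G)$. ∎

For the quadrilateral of Example 1, this gives $M_{\mathbb R}=6$.

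### 5.3 The Worst Case

Every facet graph has an edge, so two numbers can always be forgotten. From dimension four on, nothing more can be guaranteed. The next result involves no reference polytope and allows degenerate histories.

**Theorem 3.** Let $d\ge4$ and $n\ge d+1$. Over all sequences of $n$ single half-spaces, the least memory of a $\delta$-optimal algorithm is
$$(nd-2)\log\frac1\delta+O\Big(\log\log\frac1\delta\Big)\ \text{bits}.$$
For each $\delta$, one algorithm attains the upper bound for all $n$ simultaneously.

*Proof sketch.* The polar of a cyclic polytope has a complete facet graph, and $\varphi(K_n)=2$. For the upper bound, we forget the two angles of the first two half-spaces, taking care when they are nearly parallel. ∎

Regression observations constrain the parameter from both sides, and nearly all of their $n(d+1)$ numbers can be needed.

**Corollary 1.** Let $n\ge d\ge4$ and $\varepsilon>0$. Suppose an algorithm keeps every error $|y-\theta_t\cdot x|$ at most $\varepsilon+\delta$ whenever some $\theta\in\Theta$ keeps them all at most $\varepsilon$. On a fixed bounded set of histories with $n$ observations, it needs
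$$\big(n(d+1)-4\big)\log\frac1\delta-O\Big(\log\log\frac1\delta\Big)\ \text{bits}.$$

Finding a feasible parameter from stored constraints is a linear program. Finding out how much of them can be discarded is hard.

**Corollary 2.** Given the rational inequalities of a simple polytope, with $d$ part of the input, it is NP-hard to approximate $\varphi(G)$ or $\operatorname{diss}(G)$ within any constant factor.

## 6 Implications for Replay

Since $\varphi(G)\le m$, replaying the active constraints is asymptotically within a factor $d/(d-1)$ of the optimal memory near *every* simple polytope. With Remark 2, this answers the question of Knoblauch & Diethe (2026) at fine accuracy: for all $d\ge2$, the leading constant of the memory grows linearly in the number of active observations. No regularizer, posterior or generative model can avoid this.

The picture changes when the inputs are known in advance and only the labels are new. The normals of the facets are then fixed.

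**Corollary 3.** Restrict $U$ to histories in which each $p_i$ is a multiple of $p_i^*$. Then $M(\delta)=(m-\alpha(G))\log(1/\delta)+O(1)$.

In this case, the optimal method replays the labels of a minimum vertex cover of $G$ at full precision. For the other labels, the coarse knowledge represented by $P^*$ suffices.

**Example 2.** Cut a small corner off every vertex of a $d$-cube. The result has $2d+2^d$ facets, and the $2^d$ new ones are pairwise disjoint. Only $2d$ labels are needed at full precision.

## 7 Conclusion

For linear models, the gap between optimal CL and perfect memory is a graph invariant. It is $\varphi(G)$ for bits and $\operatorname{diss}(G)$ for real numbers, and in the worst case it is two.

Our results concern deterministic algorithms, and the bit counts concern a fixed number of constraints as $\delta\to0$. The upper bounds in Theorems 1 and 2 compress the past once. We do not claim that one algorithm attains them at every time step. Randomized algorithms and curved solution sets remain open.

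## A Proofs: Memory in Bits

Primes refer to primed histories, so $g_i'(\theta)=p_i'\cdot\theta-1$. Throughout, $\eta$ is small and $L$ is a large constant, both chosen in terms of $P^*$.

### A.1 Local geometry

Since $P^*$ is simple, each $P(z)$ has the same face structure as $P^*$, with vertices moved by at most $C\eta$. At the vertices of $P(z')$ on facet $i$ we have $|g_i|\le C\eta$. At its other vertices, $g_i$ is negative and bounded away from zero. Hence:

**(F)** For $z,z'\in U$, the maximum of $g_i$ over $P(z')$ is attained on facet $i$ of $P(z')$.

For each edge $ij$, fix a point $w_{ij}^*=w_{ji}^*\in P^*$ at which exactly constraints $i$ and $j$ are tight. Let $\Pi_{ij}=w_{ij}^*+\operatorname{span}(p_i^*,p_j^*)$. For $z\in U$, the pair $(g_i,g_j)$ is an affine coordinate system on this plane. Let $w_{ij}(z)$ and $q_{ij}(z)$ be the points with coordinates $(0,0)$ and $(0,-r)$.

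Here $r>0$ is fixed, before $\eta$, so small that only constraint $i$ is tight at the corresponding point $q_{ij}^*\in P^*$. Both $w_{ij}(z)$ and $q_{ij}(z)$ lie in $P(z)$, within $C\eta$ of their starred versions.

**Lemma 2.** There are $c,\kappa>0$ with the following property. If $\Delta\neq0$ satisfies $\Delta\cdot\theta\ge-\kappa|\Delta|$ on facet $i$ of $P^*$, then

- $\Delta\cdot q_{ij}^*\ge2c|\Delta|$ for every neighbour $j$ of $i$;
- $\Delta\cdot w_{ij}^*\ge2c|\Delta|$ for all but at most one neighbour $j$.

*Proof.* Otherwise, compactness gives a unit vector $\Delta$ that is nonnegative on the facet and vanishes at some $q_{ij}^*$, or at two points $w_{ij}^*,w_{ik}^*$ and hence at their midpoint. Either way it vanishes at a relative interior point, and therefore on the whole facet. The facet spans $\mathbb R^d$ linearly, which is a contradiction. ∎

For small $\eta$, these inequalities hold with $c$ in place of $2c$ at the points $q_{ij}(z)$ and $w_{ij}(z)$ of any $z\in U$.

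Suppose $z,z'$ are $\tau$-compatible. Let $x\in P(z)$ satisfy $g_i(x)=0$, and let $x'\in P(z')$ satisfy $g_j'(x')=0$. At their midpoint, $g_i\le\tau$ or $g_j'\le\tau$. Thus
$$\min\{g_i(x'),\,g_j'(x)\}\le2\tau.\tag{1}$$

Call $K\subseteq U$ a *$\tau$-class* if its members are pairwise $\tau$-compatible and, for each $i$, distinct values of $p_i$ on $K$ are at least $\gamma=L\tau$ apart. We allow $\tau=0$. For each $i$, fix one neighbour $j$ and define the *level* $\ell_i(z)=p_i\cdot q_{ij}^*$.

**Lemma 3.** Let $z,z'$ lie in a $\tau$-class, with $p_i\ne p_i'$. Then $\ell_i(z)\ne\ell_i(z')$. If $\ell_i(z)<\ell_i(z')$, then $g_i\le2\tau$ on $P(z')$, and $\Delta=p_i'-p_i$ satisfies the hypothesis of Lemma 2.

*Proof.* By (F) and (1) with $j=i$, either $g_i\le2\tau$ on $P(z')$ or $g_i'\le2\tau$ on $P(z)$. Suppose the former. On facet $i$ of $P(z')$ we have $\Delta\cdot\theta=-g_i(\theta)\ge-2|\Delta|/L$. On facet $i$ of $P^*$ it follows that
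$$\Delta\cdot\theta\ge-(2/L+C\eta)|\Delta|\ge-\kappa|\Delta|.$$
Lemma 2 now gives $\ell_i(z')-\ell_i(z)\ge2c|\Delta|>0$. The other alternative gives the opposite order of levels. ∎

### A.2 Pivots

Fix a $\tau$-class $K$ with $\tau>0$ small. By Lemma 3, the values of $p_i$ on $K$ are ordered by level, with gaps of at least $2c\gamma$. In particular, there are at most $C/\gamma$ of them.

If a value $p$ has a successor $p^+$, its *pivot* is the exceptional neighbour in Lemma 2 for $\Delta=p^+-p$, if there is one. The largest value has no pivot. Choose $K'\subseteq K$ with $|K'|\ge m^{-m}|K|$ on which each facet $i$ always has the same pivot $\pi(i)$, possibly none. Successors continue to refer to $K$.

Let $z,z'\in K'$ with $\ell_i(z)<\ell_i(z')$, and let $j\ne\pi(i)$ be a neighbour of $i$. Then
$$g_i\big(w_{ij}(z')\big)\le-c\gamma/2.\tag{2}$$
Indeed, put $w=w_{ij}(z')$. The successor $p_i^+$ equals or precedes $p_i'$, so $p_i^+\cdot w-1\le2\tau$ by Lemma 3. Also $(p_i^+-p_i)\cdot w\ge c\gamma$. Subtracting gives (2) for large $L$.

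For $z\in K'$, let $N_{i|j}(z)$ count the values of $p_i$ that have higher level than that of $z$ and occur in $K'$ together with the value $p_j$ of $z$.

**Lemma 4.** Let $ij$ be an edge with $\pi(j)\ne i$. Then $N_{i|j}(z)N_{j|i}(z)\le C/\gamma$ for all $z\in K'$. If also $\pi(i)\ne j$, the product is zero.

*Proof.* Suppose both counts are positive. Choose $z'\in K'$ with the same $p_j$ as $z$ and the largest $\ell_i$. Choose $z''\in K'$ with the same $p_i$ as $z$ and the largest $\ell_j$.

Use the coordinates $(X,Y)=(g_i,g_j)$ of $z$ on $\Pi_{ij}$. For every history in $U$, the $X$-slope of constraint $i$ and the $Y$-slope of constraint $j$ lie in $[1/2,2]$. Write
$$w_{ij}(z')=(-a,0),\quad q_{ij}(z')=(-s,-r),\quad w_{ij}(z'')=(0,-b),\quad q_{ji}(z'')=(-r,-u).$$
All of $a,b,s,u$ have absolute value at most $C\eta$, and $a,u\ge-2\tau$ by Lemma 3.

Pass from $z$ to $z''$ through the $N_{j|i}$ higher values of $p_j$, keeping $p_i$ fixed. By (2) for facet $j$, each step moves $w_{ij}$ down the line $X=0$ by at least $c\gamma/4$. Next, $s=(p_i'-p_i)\cdot q_{ij}(z')\ge c|p_i'-p_i|$, while the levels of $p_i$ and $p_i'$ differ by at least $2c\gamma N_{i|j}$. Therefore
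$$b\ge c\gamma N_{j|i}/4,\qquad s\ge\gamma N_{i|j}/C.\tag{3}$$

The line $g_i'=0$ passes through $(-a,0)$ and $(-s,-r)$. The line $g_j''=0$ passes through $(0,-b)$ and $(-r,-u)$. Hence $g_i'(0,-b)$ and $g_j''(-a,0)$ equal, up to factors in $[1/2,2]$,
$$\hat a=\Big(1-\frac br\Big)a+\frac br\,s\qquad\text{and}\qquad\hat b=\Big(1-\frac ar\Big)b+\frac ar\,u .$$
Applying (1) to $z',z''$ gives $\min\{\hat a,\hat b\}\le4\tau$. Since $au\ge-C\eta\tau$, we have $\hat b\ge b/2-\tau>4\tau$ for large $L$. So $\hat a\le4\tau$.

As $b,s>0$ and $a\ge-2\tau$, it follows that $bs\le6r\tau$ and $a\le8\tau$. The first inequality and (3) bound the product. If $\pi(i)\ne j$, then (2) gives $a\ge c\gamma/2>8\tau$, contradicting the second. ∎

### A.3 The size of a class

**Proposition 1.** Every $\tau$-class $K$ with $\tau>0$ satisfies
$$\log|K|\le\varphi(G)\log\frac1\tau+O\Big(\log\log\frac1\tau\Big).$$

*Proof.* **Step 1: a sparse subgraph.** Say that $i$ *claims* the edge from $i$ to $\pi(i)$. On an unclaimed edge, one of the two counts in Lemma 4 vanishes at each $z\in K'$. Choose $K''\subseteq K'$ with $|K''|\ge2^{-m^2}|K'|$ so that, for each such edge, the same count vanishes throughout $K''$. The counts still refer to $K'$. If $N_{i|j}=0$ on $K''$, then $p_j$ determines $p_i$ there.

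Let $J$ be a minimal set of facets such that $(p_i)_{i\in J}$ determines $z$ on $K''$. By minimality, every edge of $G[J]$ is claimed. Each vertex claims at most one edge. So each component of $G[J]$ is either a tree with at most one doubly claimed edge, or has exactly one cycle and no doubly claimed edge.

From each component, delete the doubly claimed edge or one edge of the cycle, if present. This leaves a forest $T$ on $J$, and Lemma 4 applies to all of its edges.

**Step 2: entropy.** Let $z$ be uniform on $K''$. Choose $\Lambda=\log(1/\tau)+O(1)$ so that $h_i=H(p_i)/\Lambda\le1$ for all $i$.

For a random variable $N\in\{0,\dots,n\}$, Gibbs' inequality with weights proportional to $1/(1+N)$ gives
$$H(N)\le\mathbb E\log(1+N)+\log\big(1+\ln(n+1)\big).$$
The pair $(p_j,N_{i|j})$ determines $p_i$. For an edge of $T$, both counts and their product are at most $C/\gamma$. Hence
$$H(p_i\mid p_j)+H(p_j\mid p_i)\le\mathbb E\log\big[(1+N_{i|j})(1+N_{j|i})\big]+O(\log\Lambda)\le\Lambda+O(\log\Lambda).$$
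So the mutual information of $p_i$ and $p_j$ is at least $\frac\Lambda2(h_i+h_j-1)_+-O(\log\Lambda)$. Rooting the trees of $T$ and using the chain rule, we get
$$\log|K''|\le\Lambda\Phi+O(\log\Lambda),\qquad\Phi=\sum_{i\in J}h_i-\frac12\sum_{ij\in T}(h_i+h_j-1)_+ .$$

**Step 3: rounding.** Properly colour $T$ black and white, and draw $\xi$ uniformly from $[0,1]$. Let $S$ contain the black vertices with $\xi<h_i$ and the white vertices with $\xi>1-h_i$. Then $i\in S$ with probability $h_i$, and an edge $ij\in T$ lies inside $S$ with probability $(h_i+h_j-1)_+$. Thus some $S\subseteq J$ satisfies
$$\Phi\le|S|-\tfrac12\,\#\{\text{edges of }T\text{ inside }S\}.$$
Each component of $G[S]$ has at most one edge outside $T$. A component with $k$ vertices therefore contributes $1$ if $k=1$, at most $k/2+1$ if it is a larger tree, and at most $(k+1)/2$ if it has a cycle.

**Step 4: comparison with $\varphi$.** The number $\varphi$ is additive over components and monotone under taking induced subgraphs. It suffices to show that each component has forgetting number at least its contribution. This is clear for $k=1$.

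In a rooted tree, delete a deepest vertex whose subtree has at least three vertices, keep its descendants, and repeat on the rest of the tree. This deletes at most $\lfloor k/3\rfloor$ vertices and leaves components of size at most two. So $\varphi\ge k-\lfloor k/3\rfloor\ge k/2+1$ for $k=2$ and for $k\ge4$. For $k=3$ the tree is a path, whose weight is $5/2=k/2+1$.

If the component has a cycle, delete one vertex of the cycle. This leaves a forest on $k-1$ vertices in which some tree has at least two vertices. By the previous cases, $\varphi\ge(k-1)/2+1$.

Hence $\Phi\le\varphi(G)$. Since $|K|=O(|K''|)$, the proposition follows. ∎

### A.4 Proof of Theorem 1: lower bound

Take $\tau=C\delta$ as in Lemma 1(a). The set $U$ contains $\Omega(\delta^{-md})$ points of the grid $\gamma\mathbb Z^{md}$. Those that lead to a given state form a $\tau$-class. Dividing by the bound of Proposition 1 gives the claim. ∎

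### A.5 Proof of Theorem 1: upper bound

We build a code with $O(\tau^{-(md-\varphi(G))})$ values such that histories $z,z'$ with equal codes are $O(\tau)$-compatible. By Section 4, it then suffices to take $\tau$ to be a small constant multiple of $\delta$.

Call an ordered pair $(i,j)$ *safe* if $\min\{g_i,g_j'\}\le O(\tau)$ on $\operatorname{conv}(P(z)\cup P(z'))$. If all pairs are safe, including those with $i=j$, the histories are $O(\tau)$-compatible.

Write *near* for within distance $O(\tau)$, and put $Q(z)=\operatorname{conv}\{0,p_1,\dots,p_m\}$. Each of the following makes $(i,j)$ safe.

- **(S1)** $i\ne j$ are not adjacent. Then $\min\{g_i^*,g_j^*\}$ is negative on the compact set $P^*$, and $\eta$ is small.
- **(S2)** Some point $y\in[p_i,p_j']$ is near both $Q(z)$ and $Q(z')$. Then $y\cdot\theta-1\le O(\tau)$ on both polytopes, and this function is a convex combination of $g_i$ and $g_j'$.
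- **(S3)** $g_i\le O(\tau)$ on $P(z')$.

Fix a set $S$ attaining $\varphi(G)$. For $i\notin S$, store $p_i$ to precision $\tau$. Every pair involving $i$ is then safe by (S2). Pairs from different components of $G[S]$ are safe by (S1). It remains to treat each component.

**A vertex $i$.** Store $p_i/|p_i|$ to precision $\tau$, using $O(\tau^{-(d-1)})$ values. The shorter of $p_i,p_i'$ is near the segment from $0$ to the longer. So $(i,i)$ is safe by (S2).

**An edge $jk$.** Let $e$ be the unit vector along $p_j^*-p_k^*$. Describe the line through $p_j$ and $p_k$ by its intersections with two fixed hyperplanes orthogonal to $e$. Store these to precision $\tau$, using $O(\tau^{-(2d-2)})$ values, and call the stored line $\mathcal L$.

All of $p_j,p_k,p_j',p_k'$ are near $\mathcal L$. If $e\cdot p_j\le e\cdot p_j'$, then $p_j$ is near $[p_j',p_k']\subseteq Q(z')$. By symmetry, $(j,j)$ and $(k,k)$ are safe. The midpoints of $[p_j,p_k']$ and $[p_k,p_j']$ are near both $[p_j,p_k]$ and $[p_j',p_k']$. So $(j,k)$ and $(k,j)$ are safe.

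**A path $ijk$.** Store $\mathcal L$ for the edge $jk$ as above. Put $\rho=\sqrt\tau$ and $\nu=\lfloor e\cdot p_j/\rho\rfloor$. Let $\hat p$ be the point of $\mathcal L$ with $e\cdot\hat p=\nu\rho$, so that $|\hat p-p_j|=O(\rho)$. Neither $\nu$ nor $\hat p$ is stored. Instead, for a large constant $D$, store:

1. the vector $p_i-D\nu\rho\,p_i^*$, with each coordinate rounded to a multiple of $\rho$;
2. the direction of $p_i-\hat p$, in a fixed smooth chart around the direction of $p_i^*-p_j^*$. Each of its $d-1$ coordinates is rounded to an integer multiple of $\tau$, and that integer is kept only modulo $\lceil D/\rho\rceil$.

These two items take $O(\rho^{-d}\rho^{-(d-1)})$ values. The path therefore takes $O(\tau^{-(3d-5/2)})$ values in total. Since $i$ and $k$ are not adjacent, only $(i,i)$, $(i,j)$ and $(j,i)$ remain to be checked.

*Suppose $\nu\ne\nu'$.* By symmetry, assume $\nu<\nu'$. Then $p_j$ is near $Q(z')$, so $(j,i)$ is safe. By item 1,
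$$p_i'-p_i=D(\nu'-\nu)\rho\,p_i^*+v,\qquad|v|\le\sqrt d\,\rho.$$
On facet $i$ of $P(z')$ we have $p_i^*\cdot\theta\ge1/2$, and so
$$g_i(\theta)=-(p_i'-p_i)\cdot\theta\le-D\rho/2+C\rho<0.$$
By (F) and (S3), the pairs $(i,i)$ and $(i,j)$ are safe.

*Suppose $\nu=\nu'$.* Both histories have the same $\hat p$, and $|p_i-p_i'|\le\sqrt d\,\rho$ by item 1. The unreduced integers in item 2 differ by at most $C/\rho$, so for large $D$ they are equal. Thus $p_i'$ is near the ray from $\hat p$ through $p_i$.

Let $y$ be the point of this ray at distance $\min\{|p_i-\hat p|,|p_i'-\hat p|\}$ from $\hat p$. Then $y$ is near $p_i$ or $p_i'$, and
$$y=(1-\lambda)p_i+\lambda\hat p=(1-\lambda')p_i'+\lambda'\hat p+O(\tau),\qquad0\le\lambda,\lambda'\le C\rho .$$
Replacing $\hat p$ by $p_j$ or $p_j'$ changes these expressions by $O(\rho^2)=O(\tau)$. So $y$ is near all four segments joining $\{p_i,p_i'\}$ to $\{p_j,p_j'\}$. In particular, it is near $Q(z)$ and $Q(z')$, and near each of $[p_i,p_i']$, $[p_i,p_j']$ and $[p_j,p_i']$. All three pairs are safe by (S2).

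The three kinds of component save $1$, $2$ and $5/2$ in the exponent, as required. ∎

### A.6 Proof of Corollary 3

Every increment $p^+-p$ of facet $i$ is now a positive multiple of $p_i^*$. It takes the same value at $w_{ij}^*$ as at $q_{ij}^*$, so there are no pivots. The set $J$ in Step 1 is therefore independent, and $|K|=O(\tau^{-\alpha(G)})$. Applying this to a grid of $\Omega(\tau^{-m})$ histories gives the lower bound.

For the upper bound, use the code of A.5 with $S$ a maximum independent set. Facets in $S$ need no storage, and the others need one number each. ∎

## B Proofs: Memory in Real Numbers

We use two standard facts about the covering dimension of separable metric spaces (Hurewicz & Wallman, 1941).

- **(D1)** A countable union of closed subspaces of dimension at most $n$ has dimension at most $n$.
- **(D2)** If $X$ is compact and $f:X\to\mathbb R^k$ is continuous with all fibres of dimension at most $n$, then $\dim X\le k+n$.

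Say that $z,z'$ *cross* on an edge $ij$ if $(\ell_i(z)-\ell_i(z'))(\ell_j(z)-\ell_j(z'))<0$.

**Lemma 5.** If $0$-compatible histories $z,z'$ cross on $ij$, then $w_{ij}(z)=w_{ij}(z')$.

*Proof.* Call the two points $w,w'$, and assume $\ell_i(z)<\ell_i(z')$. By Lemma 3, $g_i\le0$ on $P(z')$ and $g_j'\le0$ on $P(z)$. By (1), $\min\{g_j(w'),g_i'(w)\}\le0$. Exchanging $(z,i)$ with $(z',j)$ if necessary, assume $g_j(w')\le0$.

In the coordinates $(g_i,g_j)$ we then have $w'=(-a,-b)$ with $0\le a\le r$ and $b\ge0$. We know that $g_j'(0,0)\le0$, and Lemmas 2 and 3 give $g_j'(-r,0)<0$. Thus $g_j'(-a,0)\le0$, strictly if $a>0$. Since $g_j'$ is strictly increasing in the second coordinate and vanishes at $w'$, we get $a=b=0$. ∎

**Proposition 2.** Every compact $0$-class $K$ has dimension at most $\operatorname{diss}(G)$.

*Proof.* We may assume $n=\dim K\ge1$. Let $K^*$ be the closed set of points all of whose neighbourhoods in $K$ have dimension $n$. Its complement is covered by countably many compact sets of smaller dimension. By (D1), $K^*$ is nonempty, and every nonempty relatively open subset of $K^*$ contains a compact set of dimension $n$.

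By shrinking finitely many times, choose a nonempty open $W\subseteq K^*$ on which each function $p_i$ and $w_{ij}$ is either constant, or constant on no nonempty open subset. Call facet $i$ *moving* if $p_i$ is not constant. Call edge $ij$ *pinned* if $w_{ij}$ is constant.

A moving facet has at most one pinned edge. To see this, take two of its values $p_i,p_i'$ in increasing order. Every pinned edge has $(p_i'-p_i)\cdot w_{ij}=0$, and Lemmas 2 and 3 allow this for at most one $j$.

No two points of $W$ cross on an unpinned edge. Crossing is an open condition, so Lemma 5 would otherwise make $w_{ij}$ constant on an open set.

Now let an unpinned edge join moving facets $i$ and $j$. Suppose one value of $p_i$ occurred with three levels $\beta_1<\beta_2<\beta_3$ of facet $j$. The absence of crossings would make $\ell_i$, and hence $p_i$, constant on the nonempty open set $\{\beta_1<\ell_j<\beta_3\}$. So each value of $p_i$ occurs with at most two values of $p_j$, and vice versa.

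Consider the graph formed by the moving facets and the unpinned edges between them. Let $J$ contain one vertex from each component. The map $z\mapsto(\ell_i(z))_{i\in J}$ has finite fibres on $W$, so $n\le|J|$ by (D2). Every edge of $G[J]$ is pinned, so $G[J]$ has maximum degree at most one. Hence $|J|\le\operatorname{diss}(G)$. ∎

**Proof of Theorem 2.** By Lemma 1(a), the fibres of $\sigma:U\to\mathbb R^k$ are compact $0$-classes. Proposition 2 and (D2) give $md\le k+\operatorname{diss}(G)$.

Conversely, apply the code of A.5 without rounding to a set $S$ attaining $\operatorname{diss}(G)$, writing directions in fixed charts. Only vertices and edges occur. The code is a continuous map into $\mathbb R^{md-\operatorname{diss}(G)}$, and the same arguments with $\tau=0$ show that equal codes imply $0$-compatibility. ∎

## C Proofs: The Worst Case

### C.1 Proof of Theorem 3

For $d\ge4$, the cyclic polytope with $n$ vertices is simplicial and has a complete graph (Ziegler, 1995). Its polar, scaled to fit in $\Theta$, is simple with $G=K_n$. Theorem 1 gives the lower bound.

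For the upper bound, normalize $\Theta$ to be the unit ball and write $\bar\theta=(\theta,1)$. In this subsection, constants depend only on $d$. A half-space that misses $\Theta$ ends all obligations, and one that contains $\Theta$ can be replaced by a tangent one. So each constraint reads $a\cdot\bar\theta\le0$ with $a\in S^{d-1}\times[-1,1]$.

A *surrogate* for some constraints is a compact convex subset of $\Theta$ that contains their feasible set and violates them by at most $O(\tau)$. On arrival, round each $a$ to a $\tau$-net of size $O(\tau^{-d})$. The rounded constraint $a\cdot\bar\theta\le2\tau$ defines a surrogate.

We encode the first two rounded vectors $a_1,a_2$ with $O(\tau^{-(2d-2)})$ values, so that pairs with equal codes have $0$-compatible surrogates. Lemma 1(b), with $F$ the intersection of the later surrogates, then gives an $O(\tau)$-optimal algorithm. It has at most $C^n\tau^{-(nd-2)}$ states after $n\ge2$ half-spaces.

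By compactness, a fixed finite list of linear functionals always contains an $f$ with $|f(a_1)|,|f(a_2)|\ge1/C$. Store $f$ and the signs of these two values. The points $y_k=a_k/f(a_k)$ lie in a bounded part of the $d$-dimensional affine space $\{f=1\}$, on which we fix coordinates.

If $\|y_1-y_2\|_\infty\le\tau$, store both points to precision $\tau$. This takes $O(\tau^{-d})$ values and determines a surrogate.

Otherwise, pick a coordinate in which the points differ most, and a power of two $h$ such that this difference lies in $[3h,6h)$. The middle third of $[y_1,y_2]$ contains a point $q$ whose chosen coordinate is a multiple of $h$. Write
$$y_1=q+s_1v,\qquad y_2=q-s_2v,\qquad s_1,s_2\in[h,4h],$$
where the chosen coordinate of $v$ is $\pm1$. Store the choice of coordinate, this sign, $h$, and that coordinate of $q$ exactly. Store the other coordinates of $q$ to precision $\tau$ and those of $v$ to precision $\tau/h$. As $\tau/6<h\le C$, the number of values is
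$$\sum_hO\big(h^{-1}\,\tau^{-(d-1)}\,(h/\tau)^{d-1}\big)=O\big(\tau^{-(2d-2)}\big).$$

Let $A(\theta)$ and $B(\theta)$ be the inner products of $\bar\theta$ with the stored $q$ and $v$, each multiplied by the sign of $f(a_1)$. Up to positive factors of constant order and errors $O(\tau)$, the two constraints are
$$A+s_1B\le0,\qquad\pm(A-s_2B)\le0,$$
where the sign is known from the code. For the sign $+$, put $A'=A-C\tau$ and use the surrogate
$$\{\theta\in\Theta:A'+s_1B\le0,\ A'-s_2B\le0\}.$$
For the sign $-$, put $B'=B-C\tau/h$ and use
$$\{\theta\in\Theta:s_2B'\le A\le-s_1B'\}.$$
At any given point, only one of the two inequalities matters. It is selected by the sign of $B$ in the first case and of $A$ in the second. Hence the union of two surrogates with the same code has the same form, with the smaller values of $s_1,s_2$ in the first case and the larger in the second. It is therefore convex. ∎

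### C.2 Proof of Corollary 1

Centre $\Theta$ at the origin. Take distinct $s_1,\dots,s_n\in[0,1]$ and put $x_i=(1-s_i^4,s_i,s_i^2,s_i^3,0,\dots,0)$. For $j\ne k$, the polynomial
$$1-\frac{(s-s_j)^2(s-s_k)^2}{1+s_j^2s_k^2}$$
is a linear combination of $1-s^4$, $s$, $s^2$ and $s^3$. So some $\theta$ has $x_j\cdot\theta=x_k\cdot\theta=1$ and $|x_i\cdot\theta|<1$ for all other $i$.

This property survives a small generic perturbation of the $x_i$. After such a perturbation, $P^*=\{\theta:|x_i\cdot\theta|\le1\text{ for all }i\}$ is a simple polytope with $2n$ facets. Scale it to fit in $\Theta$. Its facet graph is covered by two cliques, and an induced union of paths uses at most two vertices of each. Hence $\varphi(G)\le4$.

An observation $(x,y)$ with $|y|<\varepsilon$ gives the two vectors $p_\pm=\pm x/(\varepsilon\pm y)$. The direction of $x$ and the lengths $|p_+|,|p_-|$ can be chosen freely. Placing these $d+1$ quantities on a grid of spacing $C\gamma$ gives $\Omega(\delta^{-n(d+1)})$ histories in $U$, in which distinct values of each $p_i$ are at least $\gamma$ apart. By Remark 2, Lemma 1(a) applies. Proposition 1 finishes the proof as in A.4. ∎

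### C.3 Proof of Corollary 2

Let $H$ be a graph on $\{1,\dots,k\}$ with edge set $E$, where $k\ge2$. Put $d=k+|E|$ and $R=10\cdot d!$. With one variable for each vertex and each edge, consider the polytope
$$\theta\ge0,\qquad\sum_i\theta_i+\sum_e\theta_e\le1,\qquad\theta_i+\sum_{e\ni i}\theta_e\le\frac23+R^{-i}\quad(1\le i\le k).$$

This polytope is simple. Otherwise $d+1$ constraints are tight at one point. By Cramer's rule, their normals satisfy a nontrivial integer relation with coefficients of size at most $d!$. The right-hand sides satisfy the same relation, so
$$c_0+\sum_ic_i\Big(\frac23+R^{-i}\Big)=0.$$
Since $|3\sum_ic_iR^{-i}|<1$, integrality gives $\sum_ic_iR^{-i}=0$. This forces $c_1=\dots=c_k=0$, and then $c_0=0$. What remains is a relation among coordinate vectors, which is impossible.

If $ij\notin E$, the constraints of $i$ and $j$ involve disjoint variables and cannot both be tight. If $e=ij\in E$, both are tight at the point with $\theta_e=2/3$, $\theta_i=R^{-i}$, $\theta_j=R^{-j}$ and all other coordinates zero. So $H$ is an induced subgraph of $G$.

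The remaining facets are the coordinate facets, which all meet at the origin, and at most one more. Therefore
$$\alpha(H)\le\operatorname{diss}(G)\le\varphi(G)\le2\big(\alpha(H)+2\big)\le6\alpha(H).$$
Approximating $\alpha(H)$ within any constant factor is NP-hard (see Zuckerman, 2007), and the claim follows. ∎
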